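# A Short Proof That Case-Control Weighting Preserves Efficiency in Variation Independent Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Laan (2008) showed that weighting cases and controls maps the canonical gradient for prospective sampling into the canonical gradient for unmatched or matched case-control sampling. His proof concerns designs in which a case and its controls are independent given the matching variable. It assumes that the distributions within the outcome-by-matching cells vary independently, and that the distribution of the matching variable is unspecified. Under these assumptions we give one short proof for both designs. If each cell of a prospective submodel is run at a speed equal to its weight, the resulting case-control score is the weighted prospective score, so no tangent space or projection has to be computed. With finitely many matching categories the original regularity conditions are not needed; with countably many we retain them. We also show that the assumption on the matching variable cannot be omitted. For finitely many categories, we give the correction needed when the overall and the category-specific incidence probabilities are both known.

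## 1 Introduction

A case-control study samples cases and controls in proportions chosen by the investigator, and weights based on the incidence probability restore the population proportions. The main theorem of van der Laan (2008), his Theorems 7 and 8, says that this weighting also preserves efficiency. Our purpose is to give a simpler proof. We cite that article as vdL, with the numbering of the working paper.

### 1.1 Formulation of the efficiency problem.

**Population distribution.** Let $X=(M,Z,Y)\sim P^*\in\mathcal M^*$. Here $Y$ is a binary outcome, $M$ is a categorical matching variable, and $Z$ collects all other variables. We take $M$ to have finitely many values, and treat countably many in the Appendix. Each pair $(m,y)$ is called a *cell*. Write

$$
p(m,y)=P^*(M=m,Y=y),\qquad F_{m,y}=P^*(Z\in\cdot\mid M=m,Y=y),\qquad \mu(m)=P^*(M=m\mid Y=1).
$$

All cell probabilities $p(m,y)$ are assumed positive.

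**Case-control distribution.** One draws a case and then, independently given its matching category, $J\ge1$ controls from that category. Put $y_0=1$ and $y_1=\dots=y_J=0$. The observed cluster $O$ consists of $X_j=(M,Z_j,y_j)$, $j=0,\dots,J$, and has distribution

$$
P(P^*)(m,dz_0,\dots,dz_J)=\mu(m)\prod_{j=0}^J F_{m,y_j}(dz_j). \tag{1}
$$

We identify this distribution with its factors $(\mu,F)$, and put $\mathcal M=\{P(P^*):P^*\in\mathcal M^*\}$. This is the matched design II of vdL. The unmatched design I is the case of constant $M$.

Fix $P_0^*\in\mathcal M^*$ and let $P_0=P(P_0^*)$. We write $p_0,\mu_0$ for the corresponding probabilities and $E_0^*,E_0$ for the two expectations.

**Case-control weights.** Let $q_0=P_0^*(Y=1)$, $q_0(y\mid m)=P_0^*(Y=y\mid M=m)$, and $\bar q_0(m)=q_0\,q_0(0\mid m)/q_0(1\mid m)$. The weighted version of a function $f(X)$ is

$$
\mathcal Wf(O)=\sum_{j=0}^J w(M,y_j)f(X_j),\qquad w(m,1)=q_0,\quad w(m,0)=\bar q_0(m)/J.
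$$

Since $\mu_0(m)w(m,1)=p_0(m,1)$ and $J\mu_0(m)w(m,0)=p_0(m,0)$, every integrable $f$ satisfies

$$
E_0\mathcal Wf=E_0^*f. \tag{2}
$$

**Scores and gradients.** A submodel of $\mathcal M^*$ is a curve $P_\epsilon^*$ through $P_0^*$, defined for $\epsilon$ near $0$, that has a score at $0$ in the quadratic mean sense. As in vdL, the submodels of $\mathcal M$ are the images $P(P_\epsilon^*)$.

In either model, the *tangent space* is the closed linear span of the scores. A *gradient* of a parameter is a square integrable, mean zero function whose inner product with the score of each submodel equals the derivative of the parameter along that submodel. The *canonical gradient* is the unique gradient in the tangent space. Vector parameters are treated by coordinates, and all derivatives are taken at $\epsilon=0$.

We use three rules of calculus:

- the scores of the factors in a product add;
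- conditioning on an event $B$ of positive probability changes a score $S$ into $S-E(S\mid B)$, and $E(S\mid B)$ is the derivative of the log probability of $B$;
- replacing $\epsilon$ by $c\epsilon$ multiplies a score by $c$.

These are the product, quotient and chain rules, applied to square roots of densities.

**Assumptions on the model.**

**(A)** *The cells vary independently.* There are sets $\mathcal F_{m,y}$ containing the cell distributions $F_{m,y}$ of all members of $\mathcal M^*$. Replacing the cell distributions of a member by arbitrary elements of these sets, with $p$ unchanged, gives another member.

**(B)** *The distribution of $M$ is unspecified.* Replacing the marginal distribution of $M$ in a member by any positive distribution, with the conditional distribution given $M$ unchanged, gives another member.

Assumption (A) is the independent variation hypothesis of vdL's Theorems 7 and 8. The sets $\mathcal F_{m,y}$ are arbitrary, and $P^*(Y=1\mid M)$ may be known, modelled or unrestricted.

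Assumption (B) is vacuous in design I. In design II it is not listed in the statement of vdL's Theorem 8, but it is assumed in its proof (his Theorem 18, decomposition (17) and Corollary 2). We show in Section 3 that the theorem is false without it.

### 1.2 Outline of the article.

Section 2 states and proves the theorem for both designs. Section 3, which is not needed for that proof, determines what happens when (B) is dropped. Section 4 discusses general biased sampling. The Appendix covers countably many matching categories.

### Related work.

The proof in vdL first obtains a gradient under regularity conditions on the map $P^*\mapsto D^*(P^*)$ (Theorems 3–5). For each design separately, it then describes the prospective and case-control tangent spaces (Theorems 15–18), builds a special score from projections (Results 1–2), and computes the image of that score (Theorems 19–20). From that article we keep the identity (2), the aim of showing that a weighted score is again a score, and the final passage to a limit. We replace the rest by two explicit curves.

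Weighted efficient influence curves and related efficiency results are also known for particular problems. See Tripathi (2011) for moment restrictions under stratified sampling, Kennedy et al. (2015) for matched cohorts, Song and Yu (2018) for treatment-based sampling, and Sui et al. (2026) for causal attribution in case-control studies.

The closest general result we know is Corollary 1 of Li and Luedtke (2023). It treats variation independent models when single observations come from several data sources, and expresses the canonical gradient through projections onto the population tangent space. They too define the observed data parameter by selecting a compatible population distribution, as we do below. Rescaling $\epsilon$ is the textbook way to multiply a score by a constant (van der Vaart, 1998, Section 25.3); here it is applied cell by cell. None of the theorems in these works is used in our proofs.

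## 2 Case-control weighting maps the canonical gradient to the canonical gradient in both designs.

We first attach a population to each case-control distribution. Given a positive probability vector $\mu$ and cell distributions $F_{m,y}\in\mathcal F_{m,y}$, define the *lift*

$$
L(\mu,F)(m,dz,y)\ \propto\ \frac{\mu(m)}{\mu_0(m)}\,p_0(m,y)\,F_{m,y}(dz), \tag{3}
$$

normalized to have mass one. It arises from $P_0^*$ by changing the distribution of $M$ and the cell distributions, so it lies in $\mathcal M^*$ under (A) and (B). Since $p_0(m,1)/\mu_0(m)=q_0$ is constant, its distribution of $M$ among cases is $\mu$. Hence

$$
P(L(\mu,F))=(\mu,F),\qquad L(P_0)=P_0^*. \tag{4}
$$

Thus $L(P)$ is the population that has case-control distribution $P$ and incidence probabilities $q_0(1\mid m)$.

**Theorem 1 (Designs I and II).** *Assume (A) and (B), with finitely many matching categories. Let $\Psi^*:\mathcal M^*\to\mathbb R^d$ have canonical gradient $D^*$ at $P_0^*$. Then $\Psi=\Psi^*\circ L:\mathcal M\to\mathbb R^d$ has canonical gradient $\mathcal WD^*$ at $P_0$.*

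*In particular, $\mathcal WD^*$ is the canonical gradient of any $\Psi$ that satisfies $\Psi(P(P^*))=\Psi^*(P^*)$ for all $P^*\in\mathcal M^*$.*

The last statement follows from the first because such a $\Psi$ equals $\Psi^*\circ L$, by (4). It is the conclusion of vdL's Theorems 7 and 8, without their regularity conditions.

**Proof.** By the Cauchy–Schwarz inequality, $(\mathcal Wf)^2\le\{q_0+\bar q_0(M)\}\,\mathcal W(f^2)$. So, by (2), $\mathcal W$ is a continuous linear map from $L^2(P_0^*)$ to $L^2(P_0)$ that preserves means.

*Step 1: $\mathcal WD^*$ is a gradient.* Let $P_\epsilon=(\mu_\epsilon,F_\epsilon)$ be a submodel of $\mathcal M$. Let $a$ be the score of $\mu_\epsilon$, and let $s(m,\cdot,y)$ be the score of $F_{m,y,\epsilon}$. By (1), $P_\epsilon$ has score $a(M)+\sum_k s(X_k)$. By (3), $L(P_\epsilon)$ has score $a(M)+s(X)$ plus a constant. Since $E_0^*D^*=0$,

$$
\begin{aligned}
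\frac{d}{d\epsilon}\Psi(P_\epsilon)
&=E_0^*\big[D^*(X)\{a(M)+s(X)\}\big]\\
&=E_0\sum_j w(M,y_j)D^*(X_j)\{a(M)+s(X_j)\}\\
&=E_0\Big[\mathcal WD^*\,\Big\{a(M)+\sum_k s(X_k)\Big\}\Big].
\end{aligned}
$$

The second equality is (2). The third adds the terms with $k\ne j$. These have mean zero because, given $M$, the variable $s(X_k)$ has mean zero and is independent of $X_j$.

*Step 2: $\mathcal WD^*$ is in the tangent space.* Take a submodel of $\mathcal M^*$ with score $S$ and cell distributions $F_{m,y,\epsilon}$. These cell distributions have scores $S-\bar S$, where $\bar S=E_0^*(S\mid M,Y)$. The function $\mathcal W\bar S$ depends only on $M$, and it has mean zero by (2). For small $\epsilon$ we may therefore define

$$
\tilde\mu_\epsilon=(1+\epsilon\,\mathcal W\bar S)\,\mu_0,
\qquad
\tilde F_{m,y,\epsilon}=F_{m,y,\,w(m,y)\epsilon}. \tag{5}
$$

This is a submodel of $\mathcal M$, being the image of its lift. By (1), its score is

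$$
\mathcal W\bar S+\sum_j w(M,y_j)(S-\bar S)(X_j)=\mathcal WS.
$$

So $\mathcal W$ maps scores to scores. Being linear and continuous, it maps the tangent space of $\mathcal M^*$, which contains $D^*$, into the tangent space of $\mathcal M$. □

**Remark on the unrestricted parameter.** The first statement of the theorem does not require $\Psi^*$ to be identified on all of $\mathcal M^*$. One may take $\mathcal M^*$ nonparametric and $D^*$ the usual prospective efficient influence curve. Then $\Psi^*\circ L$ is the parameter identified by supplying $q_0$ in design I, or $q_0(1\mid\cdot)$ in design II. In vdL the passage to the unrestricted parameter takes a separate argument (his Theorem 9).

**Remark on the class of submodels.** If gradients are defined relative to a smaller class of submodels, the proof applies as long as that class contains the lifted curves of Steps 1 and 2.

## 3 The canonical gradient when the distribution of the matching variable is restricted.

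Only the first factor of (5) requires (B). Leaving that factor fixed gives an exact criterion under the hypotheses printed in vdL's Theorem 8.

Let $T_M$ be the linear span of the scores of $\mu_\epsilon$ along submodels of $\mathcal M$, and let $\Pi$ be the projection onto $T_M$ in $L^2(\mu_0)$.

**Theorem 2.** *Assume (A), with finitely many matching categories, and let $\Psi(P(P^*))=\Psi^*(P^*)$ on $\mathcal M^*$. Let $D^*$ be the canonical gradient of $\Psi^*$ at $P_0^*$, and suppose that $\mathcal WD^*$ is a gradient of $\Psi$ at $P_0$. Put $b=E_0(\mathcal WD^*\mid M)$. Then the canonical gradient of $\Psi$ is*

$$
\mathcal WD^*-b+\Pi b. \tag{6}
$$

*Hence $\mathcal WD^*$ is canonical if and only if $b\in T_M$.*

**Proof.** Let $T$ be the tangent space of $\mathcal M$. Use (5) with $\tilde\mu_\epsilon=\mu_0$. The lift then has cell probabilities $p_0$, so it belongs to $\mathcal M^*$ by (A) alone. The case-control score is $\mathcal W(S-\bar S)=\mathcal WS-E_0(\mathcal WS\mid M)$. Linearity and continuity give $\mathcal WD^*-b\in T$.

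By (A), we may also hold the cell distributions of any submodel at their values for $\epsilon=0$. This shows $T_M\subset T$, so (6) lies in $T$.

Finally, $b-\Pi b$ is a function of $M$ orthogonal to $T_M$. It is therefore orthogonal to every score $a(M)+\sum_k s(X_k)$, and (6) is still a gradient. □

### 3.1 Knowing both incidence probabilities restricts the matched design.

Sections 1.1 and 4.5 of vdL leave open whether knowing both $q_0$ and $\bar q_0$ restricts the observed data model. It does whenever $\bar q_0$ is not constant. Put $h(M)=\bar q_0(M)-(1-q_0)$.

**Corollary 1.** *Start from a model satisfying (A) and (B), with finitely many matching categories. Let $\mathcal M^*$ consist of its members with $P^*(Y=1)=q_0$ and $P^*(Y=1\mid M=m)=q_0(1\mid m)$ for all $m$. If $\Psi^*$ has canonical gradient $D^*$ at $P_0^*$ in $\mathcal M^*$, then it is identified from $P(P^*)$, and its canonical gradient in $\mathcal M$ is*

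$$
\mathcal WD^*-\frac{E_0(h\,\mathcal WD^*)}{E_0h^2}\,h,
$$

*where the second term is zero if $h=0$.*

**Proof.** A population is determined by $(\mu,F)$ and $P^*(Y=1\mid M)$, so every member of $\mathcal M^*$ satisfies $P^*=L(P(P^*))$. This gives identification. It also shows that the lift in Step 1 is the original prospective submodel, so Step 1 applies and $\mathcal WD^*$ is a gradient.

Under $L(\mu,F)$, the probability of $Y=1$ is $q_0/\sum_m\mu(m)\{q_0+\bar q_0(m)\}$. The attainable $\mu$ are therefore exactly the positive probability vectors with $\sum_m\mu(m)h(m)=0$. Differentiating this constraint, and conversely using the curves $(1+\epsilon a)\mu_0$, gives

$$
T_M=\{a:E_0a=E_0(ah)=0\}.
$$

Since $b$ and $h$ have mean zero, $b-\Pi b$ is the projection of $b$ on $h$. Now apply Theorem 2. □

### 3.2 Example in which the weighted canonical gradient is not canonical.

Let $M\in\{1,2,3\}$. Suppose that $q_0(1\mid m)=m/4$ and $q_0=1/2$ are known, and that nothing else is. Then (A) holds. With $\psi=P^*(M=2)$, the distributions of $M$ in the population and among cases are

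$$
\Big(\frac{1-\psi}2,\ \psi,\ \frac{1-\psi}2\Big)
\qquad\text{and}\qquad
\mu=\Big(\frac{1-\psi}4,\ \psi,\ \frac{3(1-\psi)}4\Big).
$$

The prospective gradient $D^*=I(M=2)-\psi$ is a multiple of the score for $\psi$, so it is canonical. Its weighted version is

$$
\mathcal WD^*=\frac2M\{I(M=2)-\psi\},
$$

which is a gradient by the proof of Corollary 1. The regularity conditions of vdL, displayed in (7) below, also hold, since every term in them equals $d\psi_\epsilon/d\epsilon$.

At $\psi=1/3$, the function $\mathcal WD^*$ takes the values $-2/3,\ 2/3,\ -2/9$ with probabilities $1/6,\ 1/3,\ 1/2$. Its variance is $20/81$. But $\psi=\mu(2)$, so the unweighted function $I(M=2)-1/3$ is also a gradient in $\mathcal M$, and its variance is $18/81$. Thus $\mathcal WD^*$ is not canonical, and vdL's Theorem 8 must be read together with the assumption on $M$ made in its proof.

## 4 Summary and an extension.

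The efficiency theorem rests on two constructions. Lifting a case-control submodel to the population shows that the weighted canonical gradient is a gradient. Running the cells of a population submodel at speeds $w(m,y)$ shows that it lies in the tangent space. Neither construction depends on the outcome being binary.

**Biased sampling from several strata:** Let $Y$ take finitely many values. Fix labels $y_0,\dots,y_J$ among which each value $y$ occurs $n_y\ge1$ times. Sample according to (1), with $\mu(m)=P^*(M=m\mid Y=y_0)$, and use the weights

$$
w(m,y)=\frac{p_0(m,y)}{n_y\,\mu_0(m)}.
$$

Then (2) holds by the definition of $w$, and (4) holds because $p_0(m,y_0)/\mu_0(m)$ is constant. The proof of Theorem 1 applies unchanged, with $\sum_jw(M,y_j)$ in place of $q_0+\bar q_0(M)$.

For constant $M$ the weights are $P_0^*(Y=y)/n_y$. So the optimality conjectured at the end of Section 9 of vdL holds for independent draws under (A); the stratified sampling and data fusion results cited above are closely related. The matched version suggested there holds under (A) and (B), for finitely many matching categories.

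## Appendix: Countably many matching categories.

If $M$ has countably many values, the weights may be unbounded. In this case we retain the regularity conditions of vdL's Theorem 8. The submodels of $\mathcal M$ are now those images $P(P_\epsilon^*)$ that have a score $U$. The conditions are that $\mathcal WD^*\in L^2(P_0)$ and that, along each such submodel,

$$
\frac d{d\epsilon}\Psi^*(P_\epsilon^*)=-\frac d{d\epsilon}E_0^*D^*(P_\epsilon^*),
\qquad
-\frac d{d\epsilon}E_0\mathcal WD^*(P_\epsilon^*)=E_0(U\,\mathcal WD^*). \tag{7}
$$

Here $D^*(P^*)$ is the canonical gradient of $\Psi^*$ at $P^*$, and $D^*=D^*(P_0^*)$.

**Theorem 3.** *Let $M$ take countably many values. Assume (A), (B), the regularity conditions above, and $\Psi(P(P^*))=\Psi^*(P^*)$ on $\mathcal M^*$. Then $\mathcal WD^*$ is the canonical gradient of $\Psi$ at $P_0$.*

**Proof.** By (2), $\mathcal WD^*$ has mean zero and the two middle terms in (7) are equal. So $\mathcal WD^*$ is a gradient.

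For a finite set $K$ of categories, define

$$
\mathcal W_Kf=I(M\in K)\mathcal Wf-E_0\{I(M\in K)\mathcal Wf\}.
$$

This map is continuous in $L^2$, because the weights are bounded on $K$. Repeat Step 2 with $\tilde\mu_\epsilon=(1+\epsilon\mathcal W_K\bar S)\mu_0$ and with speeds $I(m\in K)w(m,y)$. Only finitely many cell distributions move, and $\mathcal W_K\bar S$ is constant outside $K$. The rules of Section 1.1 therefore apply to this curve and to its lift, and the curve has score $\mathcal W_KS$.

It follows that $\mathcal W_KD^*$ lies in the tangent space of $\mathcal M$. As $K$ increases to the set of all categories, $\mathcal W_KD^*\to\mathcal WD^*$ in $L^2(P_0)$ by dominated convergence. □
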